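# Estimate-and-Forward in Interference Relay Channels: A Short Proof of the Transmission Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two estimate-and-forward rate regions of Djeumou, Belmega and Lasaulce for discrete memoryless interference relay channels with finite alphabets and private messages. The relay draws its estimate and its next signal from the prescribed distribution, then replaces them by the first word of the same conditional type in a shared random order. By symmetry, this leaves the distribution of all signals unchanged. Under the compression constraints, it also leaves each destination with negligible uncertainty about the words intended for it. The chain rule and Shannon's point-to-point theorem complete the proof. No binning, auxiliary rate, covering lemma, Markov lemma or decoding of the relay signals is needed, and equality in the compression constraints requires no separate treatment.

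## I. INTRODUCTION

When two wireless links share a band, a node that overhears both transmitters can help both receivers, even if it can decode neither message: it can describe to them what it has heard. The model for this situation is the interference relay channel (IRC), see e.g., [2], and the strategy is called estimate-and-forward (EF). The authors of [1] established two EF rate regions for discrete IRCs. In their main coding theorem [1, Theorem 5.2], the relay forms one description per destination (bi-level compression). In its companion [1, Theorem 5.3], one description serves both (single-level compression). This paper proves both theorems in full. The results of [1] on Gaussian channels are not considered.

The proofs in [1] adapt the block Markov scheme of [3], which relies on Wyner-Ziv binning [4]. Lighter methods have appeared since. The authors of [5] removed the binning by decoding over all sequences of compression indices at once, and those of [6] recovered the resulting relay bound from the statistics of random binning. The authors of [7] merged covering and packing into one Poisson matching lemma, from which [8] derived a short treatment of EF for acyclic relay models. Each of these proofs builds a decoder that searches over the relay's descriptions, and then analyzes its errors. Here we only bound the conditional entropy of the descriptions.

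The argument has three steps: 1) an elementary lemma on random orders, which samples from a conditional distribution exactly and bounds the entropy of the sample given side information (Sec. III-B and Appendix A); 2) a chain rule over the blocks, which bounds the end-to-end mutual information of each link (Appendix B); 3) an ordinary point-to-point code for each link (Appendix B). The same steps give the single-level theorem (Appendix C).

Several ideas are borrowed. Drawing a provisional word and substituting a shared random word of the same joint type comes from the reverse Shannon theorem of [9]. Selecting the first element of a set in a random order is min-wise hashing [10]. Our bound on an expected position is the uniform case of [7, Lemma 3], and we prove it directly. A description and a relay input are drawn together in [8, Corollary 7]. Outer codes over randomly chosen relay mappings appear in [11], and [12, Sec. V] combines exact sampling with Shannon's theorem to prove the Gelfand-Pinsker theorem. Our contribution is the entropy form of the lemma, with side information that may depend on the sample, and the resulting proof for a strictly causal relay. Sec. IV compares it with the earlier proofs. We begin with the model (Sec. II).

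## II. SYSTEM MODEL AND MAIN NOTATIONS

A discrete memoryless IRC (DMIRC) is given by a transition probability $p(y_1,y_2,y_r|x_1,x_2,x_r)$. For $i\in\{1,2\}$, source $i$ sends $X_i$ and destination $i$ observes $Y_i$. The relay sends $X_r$ and observes $Y_r$. All alphabets, including those of auxiliary variables, are finite.

In a code of length $m$, source $i$ encodes a message $W_i$, uniform on $\{1,\dots,M_i\}$, and destination $i$ estimates it from $Y_i^m$. The messages are independent. The relay input at time $k$ is a function of $Y_{r,1},\dots,Y_{r,k-1}$. A nonnegative pair $(R_1,R_2)$ is *achievable* if there are codes with $\liminf_m \frac1m\log M_i\ge R_i$ for which the probability that either destination errs tends to zero. With this usual convention, the set of achievable pairs is closed.

*Specific notations.* Logarithms are in base 2 and $[x]^+=\max\{x,0\}$. We write $V_i$ and $V$ for the estimates called $\hat Y_{ri}$ and $\hat Y_r$ in [1]. Applied to words, $p$ denotes the product distribution, e.g., $p(a^n|s^n)=\prod_k p(a_k|s_k)$. The *type* of a tuple of words is its joint empirical distribution. The *class* $[a^n]_{s^n}$ is the set of words $\tilde a^n$ such that $(s^n,\tilde a^n)$ has the same type as $(s^n,a^n)$. For fixed $s^n$, the classes partition $\mathcal A^n$, and $p(\cdot|s^n)$ is constant on each of them.

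*Standard facts.* Besides basic entropy inequalities and the law of large numbers, we use three textbook facts [13].

- **(F1)** If the pair $(s,a)$ occurs $n_{sa}$ times in $(s^n,a^n)$ and $n_s=\sum_a n_{sa}$, then $[a^n]_{s^n}$ has $\prod_s n_s!/\prod_{s,a}n_{sa}!$ elements. By Stirling's formula, the logarithm of this number is $nH_\theta(A|S)+O(\log n)$ uniformly, where $H_\theta$ is entropy under the type $\theta$.
- **(F2)** A positive integer-valued variable of mean $\mu$ has entropy at most $\log(e\mu)$, since the geometric distribution maximizes entropy for a given mean.
- **(F3)** Fix a point-to-point discrete memoryless channel, an input distribution and a rate $\rho<I(X;Y)$. Draw $\lceil 2^{L\rho}\rceil$ codewords of length $L$ with all letters i.i.d. There is a decoder whose error probability, averaged over the message and the codebook, tends to zero as $L\to\infty$ [13, Sec. 7.7].

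## III. TRANSMISSION RATES FOR THE EF PROTOCOL

### A. The two rate regions

With bi-level compression, $V_i$ is the estimate of $Y_r$ intended for destination $i$, and $U_i$ is the component of the relay signal that carries it.

*Theorem 3.1 (Bi-level compression, [1, Theorem 5.2]):* For a DMIRC and any distribution

$$p(x_1)p(x_2)p(u_1)p(u_2)p(x_r|u_1,u_2)\,p(y_1,y_2,y_r|x_1,x_2,x_r)\,p(v_1|y_r,u_1)p(v_2|y_r,u_2), \tag{1}$$

every nonnegative pair with

$$R_i\le I(X_i;Y_i,V_i|U_i),\qquad i\in\{1,2\}, \tag{2}$$

is achievable, provided that

$$\Delta_i\triangleq I(Y_r;V_i|U_i,Y_i)-I(U_i;Y_i)\le 0,\qquad i\in\{1,2\}. \tag{3}$$

With single-level compression, the whole relay signal carries one estimate.

*Theorem 3.2 (Single-level compression, [1, Theorem 5.3]):* For a DMIRC and any distribution

$$p(x_1)p(x_2)p(x_r)\,p(y_1,y_2,y_r|x_1,x_2,x_r)\,p(v|y_r,x_r), \tag{4}$$

every nonnegative pair with $R_i\le I(X_i;Y_i,V|X_r)$, $i\in\{1,2\}$, is achievable, provided that

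$$\max_i I(Y_r;V|X_r,Y_i)\le\min_i I(X_r;Y_i). \tag{5}$$

The proofs are in Appendices B and C. Both rest on the following rule.

### B. The relaying rule

*Definition 3.3 (First-in-class rule):* Fix a conditional distribution $p(a|s)$, and let $\Omega$ be a uniformly random total order on $\mathcal A^n$. On input $s^n$, draw a provisional word $\tilde A^n\sim p(\cdot|s^n)$ independently of $\Omega$, and output the first element of $[\tilde A^n]_{s^n}$. We denote by $q(\omega,a^n|s^n)$ the probability that the order is $\omega$ and the output is $a^n$.

*Lemma 3.4:* Let $p(s,a,t)$ be a distribution on finite alphabets, and let $q$ be built from $p(a|s)$.

1) The rule is exact: $\sum_\omega q(\omega,a^n|s^n)=p(a^n|s^n)$.

2) If $(S^n,\Omega,A^n,T^n)\sim p(s^n)\,q(\omega,a^n|s^n)\,p(t^n|s^n,a^n)$, then

$$H(A^n|T^n,\Omega)\le n\,[H(A|T)-H(A|S)]^+ +o(n), \tag{6}$$

where the $o(n)$ term depends only on $n$ and $p(s,a,t)$.

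The proof is in Appendix A. The idea is that the output comes first among about $2^{nH(A|S)}$ words, so it is very early in the order. An observer of $T^n$ has about $2^{nH(A|T)}$ candidates, and only a fraction of about $2^{-nH(A|S)}$ of them come earlier.

In the relay channel, $S$ is what the relay knows about one block, $A$ is its estimate together with its next signal, and $T$ contains the destination's outputs in the two blocks concerned. The difference $H(A|T)-H(A|S)$ then equals $\Delta_i$.

## IV. COMPARISON WITH EARLIER PROOFS

*Proofs based on typicality.* For each description, the proof in [1] uses two relay codebooks, a random partition, two auxiliary rates and four typicality steps, and it refers to [3] for part of the error analysis. The single-relay proof in [5, Sec. III] drops the partition and one rate. It still needs the covering, conditional typicality and joint typicality lemmas, and a sum over all sequences of compression indices. Both proofs must ensure that an estimate taken from a codebook is jointly typical with signals that the relay has not seen. That question does not arise here, because the signals are exactly i.i.d. once the orders are averaged out.

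*Proofs based on exact sampling.* The closest work is [8]. It uses exponential weights, the generalized matching lemma of [7], a refinement lemma that tracks the decoder's posterior, and a further matching step for the message. Its relay results concern primitive relays and relays with look-ahead, so a strictly causal relay would first have to be unfolded over the blocks. In our proof, working within classes reduces the matching lemma to inserting one word at random among others. The position of the sample enters only through its entropy. There is therefore no posterior to track, and the blocks are combined by the chain rule.

The strong functional representation lemma of [12] corresponds to a constant $T$ in (6). The side information is essential here: the relay transmits part of its sample, and $T$ is how the destination benefits from that transmission.

*Equality in the constraints.* The argument in [1] arrives at the strict forms of (3) and (5), so equality needs an additional argument. This includes the case $I(U_i;Y_i)=0$, in which coarsening $V_i$ cannot make (3) strict. Our proof has no such case distinction. Indeed, Appendix B shows that without (3), every nonnegative pair with

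$$R_i\le I(X_i;Y_i,V_i|U_i)-[\Delta_i]^+,\qquad i\in\{1,2\}, \tag{7}$$

is achievable. This is the known unconstrained form of the EF rate [14], [5], applied to each link, and we do not claim it as a new region.

## V. CONCLUSION

For finite alphabets, both EF regions of [1] follow from one symmetry of random orders, the chain rule and the point-to-point coding theorem. Because the relaying rule does not depend on the destination's side information, the bi-level and single-level protocols have the same proof. The price is delay: the destinations decode after many frames, and the proof gives no counterpart to the one-shot error bounds of [8].

## APPENDIX A
### PROOF OF LEMMA 3.4

1) Let $F=[a^n]_{s^n}$. The output is $a^n$ exactly when the provisional word falls in $F$ and $a^n$ is first in $F$. Since $p(\cdot|s^n)$ is constant on $F$,

$$q(\omega,a^n|s^n)=|F|\,p(a^n|s^n)\,\Pr[\Omega=\omega]\;\mathbf 1\{a^n\text{ is first in }F\text{ under }\omega\}. \tag{8}$$

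The word $a^n$ is first in $F$ with probability $1/|F|$, so summing over $\omega$ gives $p(a^n|s^n)$.

2) By 1), the triple $(S^n,A^n,T^n)$ is i.i.d. with distribution $p$. Let $\Theta$ be its type, let $F=[A^n]_{S^n}$ and $G=[A^n]_{T^n}$, and let $K\ge1$ be the position of $A^n$ within $G$ under $\Omega$.

Condition on $(S^n,A^n,T^n)$. By (8), $\Omega$ is uniform among the orders in which $A^n$ is first in $F$. No word of $F$ precedes $A^n$. The conditioning concerns only the relative order inside $F$, so a word outside $F$ is equally likely to occupy each of the $|F|+1$ positions relative to the words of $F$. It precedes $A^n$ in just one of them. Hence

$$\mathbb E[K\,|\,S^n,A^n,T^n]\le 1+|G|/|F|.$$

By (F1), the right-hand side is a function of $\Theta$, so it also bounds $\mathbb E[K|\Theta]$.

Now $(T^n,\Theta)$ determines $G$, and $(G,\Omega,K)$ determines $A^n$. The type $\Theta$ takes at most $(n+1)^{|\mathcal S||\mathcal A||\mathcal T|}$ values. Using (F2), then (F1) and $\log(1+x)\le1+[\log x]^+$, we get

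$$\begin{aligned}H(A^n|T^n,\Omega)&\le H(\Theta)+H(K|\Theta)\\&\le \mathbb E\log\big(1+|G|/|F|\big)+O(\log n)\\&\le n\,\mathbb E\big\{[H_\Theta(A|T)-H_\Theta(A|S)]^+\big\}+O(\log n).\end{aligned}$$

The quantity in braces is a bounded continuous function of $\Theta$, and $\Theta\to p$ in probability. This proves (6). ∎

## APPENDIX B
### ACHIEVABILITY PROOF OF THE RATE REGION IN THEOREM 3.1

**Overview of the coding strategy**

A *frame* consists of $n$ blocks of $n$ channel uses, and we put $N=n^2$. We first describe the relay over one frame and bound the mutual information of each link, when the sources send independent i.i.d. letters with distributions $p(x_1)$ and $p(x_2)$. We then code across frames. We prove that (7) is achievable; under (3), this is (2).

**Relaying procedure**

Draw independent uniform orders $\Omega_i(b)$ on $(\mathcal V_i\times\mathcal U_i)^n$, for $i\in\{1,2\}$ and $1\le b\le n$. Their collection $\boldsymbol\Omega$ is known to the relay and the destinations. The relay starts with independent words $U_i^n(1)\sim p(u_i^n)$. In block $b$ it does the following.

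i) It sends $X_r^n(b)$, drawn letter by letter from $p(x_r|u_1,u_2)$ given $U_1^n(b)$ and $U_2^n(b)$, and it observes $Y_r^n(b)$.

ii) For each $i$, it applies the first-in-class rule with the order $\Omega_i(b)$, fresh randomness and the conditional distribution $p(v_i,u_i'|u_i,y_r)=p(v_i|y_r,u_i)\,p(u_i')$. The input and output are

$$S_i^n(b)=\big(U_i^n(b),Y_r^n(b)\big),\qquad A_i^n(b)=\big(V_i^n(b),U_i^n(b+1)\big).$$

The word $U_i^n(n+1)$ is never used.

**Distribution of the signals**

Write the joint distribution of all signals and orders as the product of the successive conditional distributions. Each order occurs in exactly one factor, namely the factor $q(\omega,a^n|s^n)$ of the step that uses it. This has two consequences.

(a) By Lemma 3.4, part 1), summing over the orders replaces each such factor by $p(v_i^n|y_r^n,u_i^n)\,p(u_i'^{\,n})$. So the $N$ letters of the frame are i.i.d. with distribution (1).

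(b) Given all the signals, $\Omega_i(b)$ has distribution $q(\cdot,a^n|s^n)/p(a^n|s^n)$, where $s^n$ and $a^n$ are the values of $S_i^n(b)$ and $A_i^n(b)$.

**Mutual information over one frame**

Fix a user and drop the index $i$. For $b<n$, let

$$T^n(b)=\big(U^n(b),Y^n(b),Y^n(b+1)\big).$$

By (a) and (b), the tuple $(S^n(b),\Omega(b),A^n(b),T^n(b))$ has the distribution required in Lemma 3.4, part 2), with

$$S=(U,Y_r),\qquad A=(V,U'),\qquad T=(U,Y,Y'),$$

where $(U',Y')$ is distributed as $(U,Y)$ and is independent of $(U,V,Y,Y_r)$. By (1), we have $H(V|U,Y_r)=H(V|U,Y_r,Y)$, and therefore

$$H(A|T)-H(A|S)=H(V|U,Y)+H(U|Y)-H(V|U,Y_r)-H(U)=\Delta .$$

The words $(U^N,V^N)$ of the frame can be listed as $U^n(1),A^n(1),\dots,A^n(n-1),V^n(n)$. In this list, $U^n(b)$ is revealed before $A^n(b)$. The chain rule and (6) thus give

$$H(U^N,V^N|Y^N,\boldsymbol\Omega)\le n\log\big(|\mathcal U||\mathcal V|\big)+\sum_{b=1}^{n-1}H\big(A^n(b)\,|\,T^n(b),\Omega(b)\big)\le N[\Delta]^++o(N).$$

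By (a) and the independence of $X$ and $U$, we have $I(X^N;Y^N,U^N,V^N)=N\,I(X;Y,V|U)$. It follows that

$$\begin{aligned}I(X^N;Y^N,\boldsymbol\Omega)&\ge I(X^N;Y^N,U^N,V^N)-H(U^N,V^N|Y^N,\boldsymbol\Omega)\\&\ge N\big(I(X;Y,V|U)-[\Delta]^+-o(1)\big).\end{aligned} \tag{9}$$

**Codebook generation and decoding**

Let $(R_1,R_2)$ satisfy (7), let $\epsilon>0$ and put $\rho_i=[R_i-\epsilon]^+$. By (9), we can fix $n$ so that $N\rho_i<I(X_i^N;Y_i^N,\boldsymbol\Omega)$ for each user with $\rho_i>0$. A user with $\rho_i=0$ will have one message and cannot err.

Run $L$ frames, restarting the relay in each with fresh orders and randomness. Give the sources independent codebooks, that of source $i$ having $\lceil2^{LN\rho_i}\rceil$ words of length $LN$ with i.i.d. letters from $p(x_i)$. The word sent by the other source is then i.i.d. and independent of the message and codebook of user $i$. So user $i$ sees $L$ uses of the discrete memoryless channel $X_i^N\to(Y_i^N,\boldsymbol\Omega)$. By (F3), the sum of the two average error probabilities tends to zero as $L\to\infty$.

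The codebooks, the orders and the random numbers behind the relay's draws are independent of the messages and of the channel noise. Fix them at values for which this sum is at most its average. The resulting code is deterministic, and the relay input in each block depends only on its observations in earlier blocks. Other lengths are obtained by adding fewer than $N$ idle channel uses. Hence $(\rho_1,\rho_2)$ is achievable, and letting $\epsilon\to0$ completes the proof. ∎

## APPENDIX C
### ACHIEVABILITY PROOF OF THE RATE REGION IN THEOREM 3.2

Use the procedure of Appendix B with a single pair $(U,V)$, where $U=X_r$. In block $b$, the relay sends $U^n(b)$ and applies the rule once, with the conditional distribution $p(v|y_r,x_r)\,p(x_r')$, to obtain $(V^n(b),U^n(b+1))$. Each order still occurs in one factor only, so (a) and (b) hold with (4) in place of (1).

The rule does not depend on $T$. Lemma 3.4 therefore applies to the same samples twice, once with $Y=Y_1$ and once with $Y=Y_2$. This gives (9) for each user, with

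$$\Delta=I(Y_r;V|X_r,Y_i)-I(X_r;Y_i),$$

which is nonpositive by (5). The last step of Appendix B applies unchanged. ∎

## REFERENCES

Where an arXiv version is listed, statement and section numbers refer to it.

[1] B. Djeumou, E. V. Belmega and S. Lasaulce, "Interference relay channels – Part I: Transmission rates," arXiv:0904.2585, 2009.

[2] O. Sahin and E. Erkip, "Achievable rates for the Gaussian interference relay channel," in *Proc. IEEE GLOBECOM*, 2007.

[3] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[4] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[5] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011; arXiv:1002.3188.

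[6] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014; arXiv:1203.0730.

[7] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021; arXiv:1812.03616.

[8] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[9] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, vol. 48, no. 10, 2002.

[10] A. Z. Broder, "On the resemblance and containment of documents," in *Proc. Compression and Complexity of Sequences*, 1997.

[11] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

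[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018; arXiv:1701.02827.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] A. El Gamal, M. Mohseni and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.
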